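# Cube-Root Wrinkling in Transfer Embedding Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer embedding learning fits a learning function while moving the embeddings of $n$ labeled items away from their pre-trained values, subject to a total squared displacement $C$. We ask what this freedom does to the learning function when each item is labeled once. For smooth losses and Lipschitz learning functions, the fit develops fine oscillations that are absent from the target. In one dimension, its error multiplied by $(n/C)^{1/3}$ converges to a uniform distribution of explicit width whenever $1\ll C\ll n$. In dimension $p$, once $C$ is large enough to dominate the sampling error, the regret has exact order $p^{1/3}(C/n)^{2/3}$. For smoothness $\alpha>1$, the sharp worst-case exponent is $\alpha/(\alpha+1)$. These results hold even if the constraint is correctly tuned to contain a sufficient embedding. A two-stage method then pays only $C/n$ beyond its sampling error, so joint training can be polynomially worse than freezing the embedding.

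**Keywords:** Fine-tuning; Hopf–Lax formula; Incidental parameters; Nonparametric regression; Transfer learning

## 1. Introduction

Texts and other unstructured data are commonly analyzed through a pre-trained numerical embedding. A two-stage method freezes the embedding and fits a learning function to it. Dai, Shen, and Wang (2022) proposed to fit both together under a constraint on the embedding. Their *transfer embedding loss* constrains its squared distance from the pre-trained one. They applied this loss to movie reviews, where every review has its own embedding vector and a single label.

Their theory bounds the regret through the entropy of the feasible set. The bound is one-sided and is made explicit only for graph losses. It leaves a basic question open: if the embeddings may move a little, does the learning function also move only a little? Let $\epsilon=(C/n)^{1/2}$ be the permitted root mean square displacement. Parametric sensitivity analysis (Bartl et al. 2021) suggests a change of order $\epsilon$, and hence an added regret of order $\epsilon^2$.

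We show that a Lipschitz learning function changes by order $\epsilon^{2/3}$, and we identify the change exactly in one dimension. The informal reason is as follows. An item gains most from moving when the learning function is steep, whatever the sign of its slope. Joint training therefore favors a sawtooth of maximal slope around the target. Teeth of height $a$ cost $a^2$ in fit. A fraction $\epsilon/a$ of the items is stopped by a tip, and each such item forgoes a gain of order $\epsilon$. Minimizing $a^2+\epsilon^2/a$ gives $a\asymp\epsilon^{2/3}$.

Table 1 summarizes the results. To our knowledge, they are the first matching bounds and the first limit law for this learner. The main step is a pair of inequalities showing that no oscillation pattern does better than the sawtooth. The first has the sharp constant in one dimension, and the second has the sharp order in $p$.

**Table 1.** Regret when a sufficient embedding lies at mean squared distance $O(C/n)$ from the pre-trained one. Here $r_n$ is the sampling error (2), and condition (3) is assumed.

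| Learning functions | Two-stage method | Embedding learner |
|---|---|---|
| Lipschitz, $p=1$ | $O_P(n^{-2/3}+C/n)$ | $(C/n)^{2/3}$, with explicit constant |
| Lipschitz, any $p$ | $O_P(r_n+C/n)$ | exact order $p^{1/3}(C/n)^{2/3}$ |
| Smoothness $\alpha>1$ | $O_P(r_n+C/n)$ | exact worst-case order $(C/n)^{\alpha/(\alpha+1)}$ |

Section 2 defines the learner, and Section 3 gives its worst-case rates. Section 4 contains the main results on Lipschitz functions. Section 5 compares methods and discusses earlier work, and Section 6 concludes. All proofs are in the Appendix.

## 2. Transfer Embedding Learning

Consider distinct items $s^1,\dots,s^n$ with labels $y^i$ and pre-trained embeddings $x^i\in\Omega=[0,1]^p$. The dimension $p$ is fixed, and $|\cdot|$ is the Euclidean norm.

### 2.1. The Learner

For $\alpha\ge1$ and $k=\lceil\alpha\rceil-1$, let $\mathcal F_\alpha$ consist of the functions on $\Omega$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives $g$ of order $k$ satisfy
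$$|g(x)-g(x')|\le L\|x-x'\|_1^{\alpha-k}.$$
For integer $\alpha$, this is a ball of the Sobolev space $W^\alpha_\infty$ used by Yarotsky (2017) and Dai, Shen, and Wang (2022). In particular, $\mathcal F_1$ is defined by $|f|\le L$ and $|\partial_jf|\le L$ for all $j$.

The loss is $V(a,y)=\psi(a)-ya$, where $\psi\in C^2$ and $\psi''>0$. This includes least squares and logistic classification. The embedding learner $(\hat f,\hat z)$ is any solution of
$$\min_{f\in\mathcal F_\alpha,\ z\in\Omega^n}\ n^{-1}\sum_{i=1}^nV\big(f(z^i),y^i\big)\quad\text{subj to}\quad\sum_{i=1}^n|z^i-x^i|^2\le C,\tag{1}$$
where $C=C_n\in[0,n]$ is nonrandom. Unlabeled items keep their pre-trained embeddings. The two-stage method is the case $C=0$.

### 2.2. Learning Regret

Each item also has an unknown sufficient embedding $x^{*i}\in\Omega$, which determines the law of its label through a target $f^*$. The triples $(x^i,x^{*i},y^i)$ are independent copies of $(X,X^*,Y)$. The law of $X^*$ given $X$ may depend on $n$, and we write $\eta^2=E|X^*-X|^2$.

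The excess loss of predicting $a$ when $b$ is optimal is $B(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b)$. The regrets on new items and on labeled items are
$$E\,B\big(\hat f(X),f^*(X^*)\big)\qquad\text{and}\qquad n^{-1}\sum_{i=1}^nB\big(\hat f(\hat z^i),f^*(x^{*i})\big).$$
Expectations involving $\hat f$ are over a new item, with the training data fixed. Every result below holds for both regrets, and $e$ denotes either one.

## 3. Theory

We work under two conditions.

**Assumption A1 (Design).** $X$ has a fixed Lipschitz density $\rho$ with $0<\rho_0\le\rho\le\rho_1$.

**Assumption A2 (Sufficiency).** Given $(X,X^*)$, the label $Y$ has law $P_{X^*}$, where $(P_x)_{x\in\Omega}$ is a fixed family of laws on a bounded interval. The mean of $P_x$ is $\psi'(f^*(x))$ with $f^*\in\mathcal F_\alpha$, and its variance is at least $\sigma_0^2>0$. The map $x\mapsto P_x$ is Lipschitz in the 1-Wasserstein distance.

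Assumption A2 holds for the logistic model and for regression with bounded, nondegenerate additive noise. Define
$$r_n=\begin{cases}n^{-2\alpha/(2\alpha+p)},&2\alpha>p,\\ n^{-1/2}\log n,&2\alpha=p,\\ n^{-\alpha/p},&2\alpha<p,\end{cases}\qquad\qquad\gamma=\begin{cases}2/3,&\alpha=1,\\ \alpha/(\alpha+1),&\alpha>1.\end{cases}\tag{2}$$
The sequence $r_n$ is the classical bound for empirical risk minimization over $\mathcal F_\alpha$ (Birgé and Massart 1993).

**Theorem 1.** *Under Assumptions A1–A2, $e=O_P\big(r_n+\eta^2+(C/n)^\gamma\big)$.*

The last term is the price of joint training. It dominates, and tends to zero, when
$$C/n\to0\qquad\text{and}\qquad r_n+\eta^2=o\big((C/n)^\gamma\big).\tag{3}$$
Since $\gamma<1$, the requirement on $\eta$ is met whenever $\eta^2=O(C/n)$. Thus (3) allows $C$ to match the true displacement $n\eta^2$.

**Theorem 2.** *Suppose that Assumptions A1–A2 and (3) hold, that $\alpha>1$, and that $f^*$ is a constant in $(-L,L)$. Then $\mathbb P\big(e\ge c\,(C/n)^{\gamma}\big)\to1$ for some $c>0$.*

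Together with the next section, this shows that $\gamma$ is sharp for every $\alpha\ge1$. The exponent is not monotone in $\alpha$: it is smaller for $1<\alpha<2$ than for $\alpha=1$.

## 4. Lipschitz Learning Functions

For $\alpha=1$, the price is paid at every smooth target in the interior of the class.

**Assumption B (Interior target).** $\alpha=1$, $f^*$ has a Lipschitz gradient, $\|f^*\|_\infty<L$, and $\max_j\|\partial_jf^*\|_\infty\le\beta L$ for some $\beta<1$.

Given $X=x$, let $\xi$ be a draw from $P_x$ minus its mean. Put
$$\sigma^2=E\xi^2,\qquad\kappa(x)=E\big(|\xi|^3\mid X=x\big),\qquad v(x)=\psi''(f^*(x)).$$

**Theorem 3 (Limit law).** *Let $p=1$, and suppose that Assumptions A1–A2 and B hold. Let $C\to\infty$, $C/n\to0$, and $\eta=o((C/n)^{1/3})$. Define*
$$A(x)=\left(\frac{\kappa(x)\{L^2-f^{*\prime}(x)^2\}}{4\sigma^2v(x)}\right)^{1/3}.$$
*Then, in probability, the conditional law given the training data satisfies*
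$$\Big(X,\ (n/C)^{1/3}\{\hat f(X)-f^*(X)\}\Big)\ \Rightarrow\ \big(X,\ A(X)\,T\big),$$
*where $T$ is uniform on $[-1,1]$ and independent of $X$. Moreover,*
$$(n/C)^{2/3}\,e\ \to\ \tfrac16E\{v(X)A(X)^2\}\quad\text{in probability}.$$

The hypotheses on $C$ and $\eta$ are exactly (3). The uniform law is the distribution of the values of a sawtooth. The rate is the usual Lipschitz rate with the sample size $n$ replaced by $n/C$, so any diverging $C=o(n)$ degrades it.

**Theorem 4 (Dependence on dimension).** *Under Assumptions A1–A2, B, and (3), with probability tending to one,*
$$c_1\,p^{1/3}(C/n)^{2/3}\le e\le c_2\,p^{1/3}(C/n)^{2/3}.$$
*The constants $c_1,c_2>0$ depend only on $L,\beta,\psi,\rho_0,\rho_1,\sigma_0$ and the range of $Y$. They do not depend on $p$.*

The factor $p^{1/3}$ is present even if $f^*$ depends on a single coordinate.

The proofs of Theorems 2–4 apply to any feasible pair whose cost is within $o_P((C/n)^\gamma)$ of the minimum in (1). They therefore cover subclasses that approximate $\mathcal F_\alpha$ uniformly to that accuracy, such as sufficiently large ReLU networks constrained to lie in $\mathcal F_1$.

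## 5. Connections With Other Methods

### 5.1. Two-Stage Method

Theorem 1 with $C=0$ gives the two-stage regret $e_{\rm TS}=O_P(r_n+\eta^2)$. The following is immediate.

**Corollary 1.** *Under the conditions of Theorem 2, 3, or 4, $e_{\rm TS}/e\to0$ in probability.*

For example, take $p=\alpha=1$, $\eta^2=n^{-2/3}$, and $C=2n\eta^2$. The sufficient embedding is feasible in (1) with probability tending to one. The embedding learner has regret of exact order $n^{-4/9}$, while the misspecified two-stage method has regret $O_P(n^{-2/3})$.

The damage comes from the joint fit. If $f$ is fitted first and then held fixed while the embeddings move, Lemma 1 below gives regret $O_P(r_n+\eta^2+C/n)$. Kumar et al. (2022) found a different drawback of fine-tuning, namely distortion of the features that harms prediction under distribution shift. Here there is no shift, and the distortion is in the learning function.

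### 5.2. Errors in Variables and Optimistic Optimization

The vectors $z^i$ are incidental parameters in the sense of Neyman and Scott (1948). With squared loss, (1) is a constrained, nonparametric form of orthogonal distance regression (Boggs, Byrd, and Schnabel 1987); see Amemiya and Fuller (1988) for parametric theory. A related instability is that principal curves are saddle points of the mean squared distance (Duchamp and Stuetzle 1996).

Problem (1) is also an instance of distributionally favorable optimization, whose complexity was studied by Jiang and Xie (2024). For the worst-case counterpart, Bartl et al. (2021) showed that a Wasserstein radius $\epsilon$ adds a gradient penalty at first order and shifts a regular finite-dimensional optimizer by $O(\epsilon)$. In (1) the penalty has the opposite sign. Over $\mathcal F_1$, arbitrarily fine oscillations make the gradient maximal, so the first-order term does not determine the error.

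### 5.3. Microstructure

Müller (1993) and Alberti and Müller (2001) showed that singularly perturbed double-well energies select sawtooth functions on a cube-root scale. Problem (1) has neither a double well nor a curvature penalty, but we show that optimizing over the embeddings produces the effect of both. Our lower bounds adapt the chain-rule argument of Modica and Mortola (1977), interpolation between bulk and surface energy as in Kohn and Müller (1994), and the regularization of Lasry and Lions (1986).

## 6. Conclusion and Summary

With one label per item, moving the embeddings by $\epsilon$ during training moves a Lipschitz learning function by $\epsilon^{2/3}$. We have found the limit law in one dimension, the exact order in every dimension, and the worst-case exponent for each smoothness $\alpha\ge1$.

The results do not cover the hinge loss, a data-dependent $C$, or items with many labels. The exact constant for $p\ge2$ remains open. So does the rate for $p\ge2$ when the gradient is bounded in Euclidean norm instead of coordinatewise.

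## Appendix: Proofs

Replacing $(f,\psi,Y)$ by $(f/L,\psi(L\,\cdot),LY)$, we assume $L=1$. Write
$$\epsilon^2=C/n,\qquad h=\epsilon^{2/3},\qquad\omega^2=r_n+\eta^2+\epsilon^2,\qquad u=f-f^*.$$
Let $P_n$ and $\|\cdot\|_n$ be the empirical mean and $L^2$ norm, and let $\|\cdot\|$ be the $L^2(\rho)$ norm. Then $R(f)=EB(f(X),f^*(X))\asymp\|u\|^2$. Constants $K$ may change from line to line and may depend on $p$ and the model, but not on $n$ or $f$.

### A.1. Profiling Out the Embeddings

Let $\zeta^i=y^i-\psi'(f^*(x^i))$. Define the gain from moving by
$$G_n(f;\zeta)=\max\big\{P_n\,\zeta\{f(z)-f(x)\}:\ z\in\Omega^n,\ \|z-x\|_n\le\epsilon\big\}.$$

**Lemma 1.** *Uniformly in $f\in\mathcal F_\alpha$, the cost in (1), minimized over $z$, equals*
$$P_nV(f^*(x),y)+R(f)-G_n(f;\zeta)+O_P(\omega^2+\omega\|u\|).$$
*Uniformly over feasible pairs $(f,z)$, both regrets equal $R(f)+O_P(\omega^2+\omega\|u\|)$.*

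*Proof.* The sup-norm entropy of $\mathcal F_\alpha$ at scale $s$ is at most $Ks^{-\nu}$, where $\nu=p/\alpha$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Any class with this entropy bound, sup norms at most $M\le K$, and $L^2$ norms at most $\delta\le K$ satisfies
$$E\sup_g|(P_n-E)g|\le\begin{cases}K\big(n^{-1/2}\delta^{1-\nu/2}+Mn^{-1}\delta^{-\nu}\big),&\nu<2,\\ Kr_n,&\nu\ge2.\end{cases}\tag{4}$$
The first case is Lemma 3.4.2 of the same book. The second is Dudley's entropy integral, truncated at $n^{-1/\nu}$.

Let $\zeta^*=y-\psi'(f^*(x^*))$, which is conditionally centered. Apply (4) to the functions $g=\zeta^*u$, $u^2$, and $B(f,f^*)$. Each is Lipschitz in $f$ for the sup norm and has $L^2$ norm at most $K\|u\|$. For $\nu<2$, the bound on $\{\|u\|\le2^j\sqrt{r_n}\}$ is $K2^{j(1-\nu/2)}r_n$. Summing over dyadic shells in that case, we obtain for all $\nu$
$$|(P_n-E)g|=O_P(r_n+\sqrt{r_n}\|u\|)\quad\text{uniformly in }f.$$
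In particular, $\|u\|_n=O_P(\|u\|+\omega)$. Also $\|\zeta-\zeta^*\|_n\le K\|x-x^*\|_n=O_P(\eta)$.

Now use the identity
$$V(f(z),y)-V(f^*(x),y)=B(f(z),f^*(x))-\zeta u(x)-\zeta\{f(z)-f(x)\}.$$
On bounded sets, $|B(a',b')-B(a,b)|\le Kd(|a-b|+d)$, where $d=|a'-a|+|b'-b|$. Since all $f\in\mathcal F_\alpha$ are uniformly Lipschitz, both claims follow from the Cauchy–Schwarz inequality. ∎

Consequently, for any competitor $f^\circ=f^*+u^\circ\in\mathcal F_\alpha$,
$$R(\hat f)-G_n(\hat f;\zeta)\le R(f^\circ)-G_n(f^\circ;\zeta)+O_P\big(\omega^2+\omega\|\hat u\|+\omega\|u^\circ\|\big).\tag{5}$$

### A.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\bar\omega^2=\omega^2+\epsilon^{2\gamma}$. By Lemma 1, it suffices to show $\|\hat u\|=O_P(\bar\omega)$. When $C=0$, take $f^\circ=f^*$ in (5). Assume from now on that $C>0$.

*Case $\alpha>1$.* Partition $\Omega$ into cubes $I$ of side $\ell\gtrsim n^{-1/(2\alpha+p)}$. By Bernstein's inequality, with probability tending to one each cube contains at most $Kn\ell^p$ design points. Taylor approximation and equivalence of norms on polynomials give
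$$\sup_I|\nabla u|^2\le K\Big(\ell^{-2-p}\int_Iu^2+\ell^{2\alpha-2}\Big).$$
Sum over the cubes, expand $u(z)-u(x)$ to first order, and use that $\zeta$ is bounded. This yields
$$G_n(f;\zeta)-G_n(f^*;\zeta)\le G_n(u;\zeta)\le K\epsilon\big(\|u\|/\ell+\ell^{\alpha-1}\big)+K\epsilon^{\min(\alpha,2)}.\tag{6}$$
Take $\ell\asymp\bar\omega^{1/\alpha}$, which is allowed because $r_n\gtrsim n^{-2\alpha/(2\alpha+p)}$. Since $\epsilon\le\bar\omega^{1+1/\alpha}$, the right side of (6) is at most $K(\bar\omega\|u\|+\bar\omega^2)$. Then (5) with $f^\circ=f^*$ gives the claim.

*Case $\alpha=1$.* Every $f$ satisfies $G_n(f;\zeta)\le\sqrt p\,\epsilon\|\zeta\|_n$. Let $\ell=1/\lceil p/h\rceil$ and $g=(1-p\ell)f^*$, and set
$$f^\circ(x)=\min_{c\in\Omega\cap\ell\mathbb Z^p}\{g(c)+\|x-c\|_1\}.$$
Then $g\le f^\circ\le g+p\ell$, so $f^\circ\in\mathcal F_1$ and $\|u^\circ\|\le Kh$. On each grid cell the minimum is attained at a corner, because projecting $c$ onto the cell does not increase the expression. On that cell, $f^\circ$ is therefore a minimum of $2^p$ affine functions with distinct gradients in $\{\pm1\}^p$.

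Move $x^i$ by $\epsilon\zeta^i\nabla f^\circ(x^i)/(\sqrt p\|\zeta\|_n)$. Since $E\zeta^2\ge\sigma_0^2$, all these moves have length at most $K\epsilon$ with probability tending to one. Cancel the move of each point within $K\epsilon$ of a cell face or of a hyperplane where two of the affine functions agree. The fraction of such points is $O_P(\epsilon/h)$, so
$$G_n(f^\circ;\zeta)\ge\sqrt p\,\epsilon\|\zeta\|_n-O_P(\epsilon^2/h).$$
As $\epsilon^2/h=h^2=\epsilon^{2\gamma}$, inequality (5) gives the claim. ∎

*Proof of Theorem 2.* Let $\ell_0=\epsilon^{1/(\alpha+1)}$ and $a=\ell_0^\alpha$. Then $a^2=\epsilon\ell_0^{\alpha-1}=\epsilon^{2\gamma}$, $\omega=o(a)$, and $\|\hat u\|=O_P(a)$.

For small $c>0$ and large $n$, the function $f^\circ=f^*+ca\sin(x_1/\ell_0)$ lies in $\mathcal F_\alpha$, and $R(f^\circ)\le Kc^2a^2$. For points with $x_1\in[\epsilon,1-\epsilon]$, move the first coordinate by $\epsilon\,\mathrm{sgn}\{\zeta\cos(x_1/\ell_0)\}$. This gives
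$$G_n(f^\circ;\zeta)\ge ca^2\big\{E|\zeta\cos(X_1/\ell_0)|-o_P(1)\big\}.$$
The expectation is bounded away from zero by A1–A2. Fix $c$ small. By (5), there is $c'>0$ such that $G_n(\hat f;\zeta)\ge c'a^2$ with probability tending to one.

Since $G_n(f^*;\zeta)=0$, inequality (6) with $\ell\sim\theta\ell_0$ then gives
$$c'a^2\le K\big(a\|\hat u\|/\theta+\theta^{\alpha-1}a^2\big)+o(a^2).$$
For a small fixed $\theta>0$, this forces $\|\hat u\|\ge c''a$. Lemma 1 completes the proof. ∎

### A.3. The Forgone Gain

From here on, Assumption B and (3) hold. Thus $\omega=o(h)$ and $\|\hat u\|=O_P(h)$.

Given $(x^i,x^{*i})$, couple $y^i$ by quantiles with a draw from $P_{x^i}$, and let $\xi^i$ be that draw minus its mean. By A2, $E(\zeta-\xi)^2\le K\eta$. Hence
$$\sup_f|G_n(f;\zeta)-G_n(f;\xi)|=O_P(\epsilon\eta^{1/2})=o_P(h^2).$$
Define the forgone gain $\Lambda_n(f)=\sqrt p\,\epsilon\|\xi\|_n-G_n(f;\xi)$. For $\|u^\circ\|=O(h)$, inequality (5) becomes
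$$R(\hat f)+\Lambda_n(\hat f)\le R(f^\circ)+\Lambda_n(f^\circ)+o_P(h^2).\tag{7}$$

Extend each $f\in\mathcal F_1$ to be even and 2-periodic in every coordinate. Define
$$Q_tf(x)=\sup_{z\in\mathbb R^p}\Big\{f(z)-\frac{|z-x|^2}{2t}\Big\},\qquad\delta_tf=f+\frac{pt}2-Q_tf\in[0,pt/2],$$
with $Q_0f=f$. The operator $Q_t$ preserves the bounds $|\partial_jf|\le1$, and $Q_tf+|x|^2/(2t)$ is convex. The Hopf–Lax formula states that $\partial_tQ_tf=|\nabla Q_tf|^2/2$ almost everywhere (Evans 2010, Section 3.3). Therefore, for almost every $x$,
$$\delta_tf=\frac12\int_0^t\big(p-|\nabla Q_sf|^2\big)\,ds.\tag{8}$$
In particular, $\delta_tf$ is nondecreasing in $t$. With $\tau=\epsilon/(\sqrt p\,\sigma)$, put
$$\Delta_f(x,\xi)=|\xi|\,\delta_{\tau|\xi|}\big(\mathrm{sgn}(\xi)f\big)(x),\qquad D(f)=E\Delta_f(X,\xi).$$

**Lemma 2.** *Uniformly in $f\in\mathcal F_1$, $\Lambda_n(f)\ge D(f)-o_P(h^2)$.*

*Proof.* Add the nonnegative term $(\epsilon^2-\|z-x\|_n^2)/(2\tau)$ to the objective defining $G_n$, and maximize over each $z^i$ separately. This gives
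$$G_n(f;\xi)\le\tfrac12p\tau(\|\xi\|_n^2+\sigma^2)-P_n\Delta_f.$$
Thus $\Lambda_n(f)\ge P_n\Delta_f-\frac12p\tau(\|\xi\|_n-\sigma)^2$, and the last term is $O_P(\epsilon/n)=o_P(h^2)$.

The functions $\Delta_f$ are bounded by $K\epsilon$ and are Lipschitz in $f$ for the sup norm. By (4), $\sup_f|(P_n-E)\Delta_f|$ is $O_P(\sqrt{\epsilon/n}+1/n)$ for $p=1$ and $O_P(r_n)$ for $p\ge2$. Both are $o_P(h^2)$ under (3). ∎

**Lemma 3.** *Let $\phi\in C^2[0,1]$ with $\phi'>0$. Put $b_j=\partial_jf^*$ and $a_j(x)=\{1-b_j(x)^2\}/\{4\phi'(x_j)\}$. Then*
$$\frac{R(\hat f)+D(\hat f)}{h^2}\le\sum_{j=1}^pE\Big[\frac{v(X)a_j(X)^2}6+\frac{\kappa(X)\phi'(X_j)}{3p\sigma^2}\Big]+o_P(1).$$

*Proof.* We construct a competitor for (7).

*The sawtooth.* Let $S(\cdot\,;\theta)$ be the 1-periodic function that rises linearly from $-1$ to $1$ on $[0,\theta]$ and falls linearly to $-1$ on $[\theta,1]$. It has mean $0$ and mean square $1/3$. It is jointly Lipschitz when $\theta$ stays in a compact subset of $(0,1)$. Put $\theta_j=(1+b_j)/2$ and
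$$w(x)=h\sum_ja_j(x)\,S\big(\phi(x_j)/h;\theta_j(x)\big).$$
Since $2a_j\phi'/\theta_j=1-b_j$ and $2a_j\phi'/(1-\theta_j)=1+b_j$, we have $\partial_j(f^*+w)=\pm1+O(h)$ almost everywhere. By Assumption B, $f^\circ=f^*+(1-Kh)w$ lies in $\mathcal F_1$ for a large fixed $K$ and all large $n$.

By the Riemann–Lebesgue lemma, the phases $\phi(X_j)/h$ modulo one are asymptotically uniform and independent of each other and of $X$. Hence $R(f^\circ)/h^2\to\sum_jE(va_j^2)/6$.

*The moves.* Consider the monotone piece containing $x_j$ of the function $s\mapsto S(\phi(s)/h;\theta_j(x))$ on $[0,1]$. Let $d_j^+(x)$ and $d_j^-(x)$ be the distances from $x_j$ to the highest and lowest points of this piece. Moving each coordinate toward that point by $m_j\le d_j^\pm(x)$ changes $f^\circ$ by $\pm\{1+O(h)\}\sum_jm_j$.

Write $d_j=d_j^{\mathrm{sgn}\,\xi}(x)$ and $m_j(t)=\min(t|\xi|,d_j)$, and fix $\lambda>1$. As $\mathbb P(d_j\le K\epsilon)=O(\epsilon/h)\to0$,
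$$P_n\sum_jm_j(\lambda\tau)^2=\lambda^2\epsilon^2\{1+o_P(1)\}.$$
So, with probability tending to one, some $t\in(0,\lambda\tau]$ satisfies $P_n\sum_jm_j(t)^2=\epsilon^2$. For this $t$, use
$$|\xi|m_j(t)=\frac{t\xi^2}2+\frac{m_j(t)^2}{2t}-\frac{(t|\xi|-d_j)_+^2}{2t}.$$
The subtracted term is nondecreasing in $t$, and $pt\|\xi\|_n^2/2+\epsilon^2/(2t)\ge\sqrt p\,\epsilon\|\xi\|_n$. It follows that
$$\Lambda_n(f^\circ)\le\sum_jP_n\frac{(\lambda\tau|\xi|-d_j)_+^2}{2\lambda\tau}+O(h\epsilon).\tag{9}$$

*Counting the tips.* The summands in (9) are $O(\epsilon)$, so replacing $P_n$ by $E$ costs $O_P(\epsilon/\sqrt n)=o_P(h^2)$. On a line parallel to the $j$th axis, the interior zeros of $d_j^+$ solve $\phi(x_j)/h-\theta_j(x)\in\mathbb Z$. Those of $d_j^-$ solve $\phi(x_j)/h\in\mathbb Z$. Each family has spacing $\{1+O(h)\}h/\phi'$. Near a zero $c$, we have $d_j^\pm=\{1+O(h)\}|x_j-c_j|$.

Since
$$\int_{\mathbb R}\frac{(\lambda\tau|\xi|-|s|)_+^2}{2\lambda\tau}\,ds=\frac{\lambda^2\tau^2|\xi|^3}3,$$
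the continuity in A1–A2 shows that each zero contributes $\frac13\lambda^2\tau^2\{\rho(c)E(\xi_\pm^3\mid X=c)+o(1)\}$, uniformly. The endpoints contribute $O(\tau^2)$. Sum over the zeros, integrate over the lines, and use $\tau^2/h=h^2/(p\sigma^2)$ to obtain
$$\Lambda_n(f^\circ)\le\lambda^2h^2\sum_j\frac{E\{\kappa(X)\phi'(X_j)\}}{3p\sigma^2}+o_P(h^2).$$
Apply (7) and Lemma 2, and let $\lambda\downarrow1$. ∎

### A.4. Proof of Theorem 3

Here $p=1$ and $b=f^{*\prime}$. Call $\chi:[0,1]\times\mathbb R\to[0,\infty)$ *admissible* if it is continuous, has compact support, and satisfies $\int\chi(x,a)\,da\le1$ for all $x$.

**Lemma 4.** *For each admissible $\chi$, uniformly in $f\in\mathcal F_1$,*
$$\frac{D(f)}{h^2}\ge\frac1{6\sigma^2}E\big[\kappa(1-b^2)\,\chi(X,u(X)/h)\big]-o(1).$$

*Proof.* By uniform approximation we may take $\chi$ smooth. Put
$$\Psi(x,a)=\int_{-\infty}^a\chi(x,a')\,da'\in[0,1],\qquad\Phi(a)=\tfrac12(3a-a^3).$$
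Let $q\ge0$ be Lipschitz, and let $g=Q_sf$ with $0<s\le K\tau$.

We have $|g'|\le1$ and $g''\ge-1/s$ as a measure. Since $\Phi$ is nondecreasing on $[-1,1]$, the chain rule for functions of bounded variation gives
$$-d\{\Phi(g')\}\le\frac3{2s}(1-g'^2)\,dx.\tag{10}$$
Set $w=(g-f^*)/h$ and $H(x)=q(x)\Psi(x,w(x))$. Then $0\le H\le q$ and $hH'=q\chi(x,w)(g'-b)+O(h)$. Multiply by $\Phi(g')+b$ and integrate by parts on $[0,1]$. By (10) and the Lipschitz continuity of $b$,
$$\int q\chi(x,w)(g'-b)\{\Phi(g')+b\}\le\frac{3h}{2s}\int q(1-g'^2)+O(h).$$
The polynomial $(a-b)\{\Phi(a)+b\}-(1-b^2)$ vanishes at $a=\pm1$, so its absolute value is at most $K(1-a^2)$ on $[-1,1]$. Also $|w-u/h|\le s/(2h)=o(1)$. Therefore
$$\int q(1-g'^2)\ge\frac{2s}{3h}\Big\{\int q(1-b^2)\chi(x,u/h)-o(1)\Big\}.\tag{11}$$
This is uniform in $f$, in $s$, and in $q$ with bounded Lipschitz norm. Applying the argument to $-f$, $-f^*$, and $\chi(x,-a)$ gives (11) for $g=Q_s(-f)$ as well.

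For fixed $k$ and $r\ge0$, define
$$q_\pm(x,r)=\rho(x)\,E\big[|\xi|\min\{1,k(\pm\xi-r)_+\}\mid X=x\big].$$
By A1–A2, these functions are Lipschitz in $x$ uniformly in $r$, and they vanish for $r>K$. From (8),
$$D(f)\ge\frac\tau2\sum_\pm\int_0^\infty\!\!\int_0^1q_\pm(x,r)\big[1-\{Q_{\tau r}(\pm f)\}'^{\,2}\big]\,dx\,dr.$$
Moreover, $\sum_\pm\int_0^\infty rq_\pm\,dr\ge\rho(\kappa/2-K/k)$. Insert (11) with $s=\tau r$, use $\tau^2/h=h^2/\sigma^2$, and let $k\to\infty$ after $n\to\infty$. ∎

*Proof of Theorem 3.* Recall that $\kappa(1-b^2)=4\sigma^2vA^3$, where $A$ is continuous and positive. In Lemma 3, let $\phi'$ approximate $(1-b^2)/(4A)$ uniformly. This gives
$$h^{-2}\{R(\hat f)+D(\hat f)\}\le\tfrac12E(vA^2)+o_P(1).$$

Put $T_n=\hat u(X)/\{hA(X)\}$. Since $\hat u$ is Lipschitz and $\|\hat u\|=O_P(h)$, we have $\|\hat u\|_\infty=o_P(1)$. Thus
$$h^{-2}R(\hat f)=\tfrac12E(vA^2T_n^2)+o_P(1).\tag{12}$$
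For admissible $\chi$, Lemma 4 applied to $\chi(x,a/A(x))/A(x)$ gives
$$h^{-2}D(\hat f)\ge\tfrac23E\{vA^2\chi(X,T_n)\}-o(1).$$
Let $\chi_0(a)=\frac34(1-a^2)_+$, which satisfies $\frac12a^2+\frac23\chi_0(a)=\frac12+\frac12(a^2-1)_+$. The last three displays show that, for every admissible $\chi$,
$$E\Big[vA^2\Big\{\tfrac12(T_n^2-1)_++\tfrac23(\chi-\chi_0)(X,T_n)\Big\}\Big]\le o_P(1).\tag{13}$$

We make three choices of $\chi$.

1. Taking $\chi=\chi_0$ gives $E(T_n^2-1)_+=o_P(1)$.
2. For small $\theta>0$, take an admissible $\chi$ that is at least $1/(8\theta)$ where $\big||a|-1\big|\le\theta$. Together with the first choice, this gives $\mathbb P(|T_n|>1-\theta\mid\text{data})\le K\theta+o_P(1)$.
3. Let $\varphi$ be continuous with compact support in $[0,1]\times(-1,1)$, and let $\int\varphi(x,a)\,da=0$ for all $x$. For small $c>0$, both functions $\chi_0\pm c\varphi/(vA^2)$ are admissible. Hence $E\varphi(X,T_n)=o_P(1)$.

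Now let $F$ be bounded and continuous. Choose a continuous cutoff $0\le J\le1$, compactly supported in $(-1,1)$ and equal to one on $[-1+\theta,1-\theta]$. Apply the third choice to
$$\varphi(x,a)=J(a)\Big\{F(x,a)-\frac{\int J(a')F(x,a')\,da'}{\int J(a')\,da'}\Big\}.$$
With the second choice, this gives $EF(X,T_n)=EF(X,T)+O(\theta)+o_P(1)$. Since $\theta$ is arbitrary, the limit law follows.

By the first choice, $E(vA^2T_n^2)\to E(vA^2)/3$ in probability. Equation (12) and Lemma 1 give the limit of the regret. ∎

### A.5. Proof of Theorem 4

Let $\langle\cdot\rangle$ denote the average over the torus $(\mathbb R/2\mathbb Z)^p$. For the even extensions above, it equals the integral over $\Omega$.

**Lemma 5.** *For all $f\in\mathcal F_1$ and $t>0$,*
$$\langle\delta_tf+\delta_t(-f)\rangle\ge\frac{(1-\beta)^2p^{3/2}t^2}{416\,N},\qquad\text{where }N=\langle u^2\rangle^{1/2}+pt.$$

*Proof.* Call the left side $\bar D$, and put $F=-Q_tf$. Since $F\ge-f-pt/2$, we have $\delta_sF\le\delta_tf+\delta_s(-f)$. By (8) with $s=t/2$, there is $r\in[t/4,t/2]$ such that $g=-Q_rF$ satisfies
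$$W:=\langle p-|\nabla g|^2\rangle\le8\bar D/t.$$
Also $|g-f|\le pt/2$. The double envelope $g$ is $C^{1,1}$ with $-(t-r)^{-1}I\preceq\nabla^2g\preceq r^{-1}I$ (Lasry and Lions 1986). Its Hessian therefore has operator norm at most $4/t$.

Define a vector field $H$ by $H_j=\Phi(\partial_jg)$, where $\Phi(a)=(3a-a^3)/2$. On $[-1,1]$ we have $|\Phi|\le1$, $a\Phi(a)\ge a^2$, and $\Phi'(a)=\frac32(1-a^2)$. Hence
$$\langle H\cdot\nabla(g-f^*)\rangle\ge p(1-\beta)-W,\qquad\sum_j\langle|\nabla H_j|\rangle\le6W/t.$$

Let $\mathcal G_\ell$ denote convolution with the Gaussian law of covariance $\ell^2I$. A standard Gaussian vector $Z$ satisfies $E|Z\cdot a|\le|a|$, so $\langle|H_j-\mathcal G_\ell H_j|\rangle\le\ell\langle|\nabla H_j|\rangle$. By Parseval's identity, $\nabla\mathcal G_\ell$ has $L^2$ operator norm at most $1/\ell$. Splitting $H=(H-\mathcal G_\ell H)+\mathcal G_\ell H$ and using $|\partial_j(g-f^*)|\le2$, we get
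$$p(1-\beta)\le W+12\ell W/t+\sqrt p\,N/\ell.$$
Take $\ell=2N/\{(1-\beta)\sqrt p\}$, which is at least $t$. Then $p(1-\beta)/2\le13\ell W/t\le104\,\ell\bar D/t^2$, which is the claim. ∎

*Proof of Theorem 4.* In this proof, the constants $c,c',c_0,K'$ depend only on the quantities listed in the theorem. Lemma 3 with $\phi(s)=p^{1/3}s$ gives
$$R(\hat f)+D(\hat f)\le K'p^{1/3}h^2\tag{14}$$
with probability tending to one. Since $D\ge0$, this bounds $R(\hat f)$ from above.

Given $X$, the variable $\xi$ is centered and bounded, with variance at least $\sigma_0^2$. So there is $c_0>0$ with $\mathbb P(\pm\xi\ge c_0\mid X)\ge c_0$ for both signs. Monotonicity of $\delta_t$ and Lemma 5 with $t=c_0\tau$ yield
$$D(\hat f)\ge\rho_0c_0^2\,\langle\delta_t\hat f+\delta_t(-\hat f)\rangle\ge\frac{c\sqrt p\,h^3}{\|\hat u\|+p\tau}.$$
As $p\tau=o(h)$, comparison with (14) gives $\|\hat u\|\ge c'p^{1/6}h$ with probability tending to one. Thus $R(\hat f)$ lies between two constant multiples of $p^{1/3}h^2$. By Lemma 1, $e=R(\hat f)+o_P(h^2)$. ∎
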